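# Quantum Reading of Noisy Memories in the Broadband Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a memory cell that stores one bit in a pair of thermal-loss channels. It is read without feedback, using $M$ signal modes of fixed total mean energy and noiseless (or error-corrected) idlers, and we let $M$ grow. When the two channels add different amounts of noise, the cell can be read with the vacuum, and classical light lowers the error only by a bounded factor. We prove that quantum light has a sharp and explicit threshold. Below it, no transmitter gains more than a bounded factor. Above it, an entangled transmitter whose mean energy is exponentially small in $M$ beats every classical transmitter by a factor exponential in $M$. We bound the optimal error exponent, and we find it exactly to leading order for weak noise and one nearly perfect reflectivity. When the two channels add equal noise, the optimal error converges, at every energy, to that of a pure-loss cell with rescaled reflectivities.

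---

Entangled light can identify an optical element with fewer photons than a laser needs. A standard example is quantum reading, introduced by Pirandola [1]. A memory cell stores a bit in its reflectivity, and a transmitter made of two-mode squeezed vacua (an "EPR transmitter") can read it more reliably than any classical transmitter of the same mean energy. Here "classical" means a mixture of coherent states.

For a pure-loss cell, this comparison covers classical transmitters of every bandwidth. Thermal noise changes the picture. The two states of the cell generally emit different amounts of noise, and this "passive signature" can be read with no light at all if enough modes are observed. Ref. [1] therefore excluded classical transmitters above a cutoff bandwidth. It left open which transmitters are optimal, and whether its classical bound can be approached. Passive signatures have since been studied for Gaussian probes [2,3]. For arbitrary transmitters, the best error bound known to us is the fidelity bound of Tham, Nair and Gu [4], which extends Refs. [5,6]. At fixed energy, it lies below the error of passive reading by a factor exponential in the bandwidth.

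Here we remove the cutoff and ask what a fixed amount of light can add to passive reading at large bandwidth. Since the energy per mode vanishes, one might expect it to leave the error exponent unchanged. We prove this for classical and EPR transmitters. For general transmitters, it is true on one side of an explicit threshold and false on the other. Beyond the threshold, a state exponentially close to the vacuum has a strictly larger error exponent than the vacuum itself. We also solve the broadband limit for cells with no passive signature.

We start with the model. The cell holds a uniformly random bit $u$. It applies to each signal mode a phase-insensitive Gaussian channel of reflectivity $r_u\in(0,1]$, which turns the vacuum into a thermal state with $n_u>0$ mean photons. We choose the labels so that $n_0\ge n_1$. The thermal-loss model of Ref. [1], with $\bar n$ stray photons and reader noise $\varepsilon$, has

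$$n_u=\bar n(1-r_u)+\varepsilon(1+r_u)/2. \tag{1}$$

A transmitter is any state of $M$ signal modes and any number of idlers. Its total signal photon number $\hat N$ has mean at most $N$. As in Ref. [1], it is prepared in advance, with no feedback, and the receiver is optimal. Idlers are noiseless for now. We write $P_{opt}(M,N)$ for the infimum of the error probability $P_{err}$ over all transmitters, and $P_{vac}(M)$ for the error with vacuum input.

Suppose first that $n_0>n_1$. The relative entropy between thermal states of means $y$ and $n$ is

$$I_n(y)=y\ln\frac yn-(1+y)\ln\frac{1+y}{1+n},$$

and we set $I_u:=I_{n_u}$. A passive reader counts photons. Its result is ambiguous when the count per mode is near the solution $\nu\in(n_1,n_0)$ of $I_0(\nu)=I_1(\nu)$, namely

$$\nu=\frac{\ln[(1+n_0)/(1+n_1)]}{\ln[n_0(1+n_1)/(n_1(1+n_0))]}. \tag{2}$$

Its error is $P_{vac}(M)=e^{-M\xi+O(\ln M)}$, where $\xi:=I_0(\nu)$. We also need

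$$\Lambda_u:=\frac{(1+n_u)^2}{r_u}-1,\qquad t:=\frac{1+\nu}{1+\Lambda_1}, \tag{3}$$

and two constants from Ref. [1],

$$\omega:=\Big[\sqrt{(1+n_0)(1+n_1)}-\sqrt{n_0n_1}\Big]^2,\qquad \lambda:=\frac{(\sqrt{r_1}-\sqrt{r_0})^2}{1+n_0+n_1}.$$

Our first result compares a transmitter directly with the vacuum. All proofs are in the Appendix.

**Theorem 1 (passive bound).** *Let $n_0>n_1$. For all $M$ and $N$, every classical transmitter satisfies*

$$P_{err}\ge\frac{e^{-\lambda N}}{2\omega}\,P_{vac}(M). \tag{4}$$

*Every transmitter, classical or not, satisfies*

$$P_{err}\ge\frac{c\,[(1+\Lambda_0)(1+\Lambda_1)]^{-N}}{1+\langle t^{\hat N}\rangle}\,P_{vac}(M), \tag{5}$$

*where $c>0$ depends only on $n_0$ and $n_1$.*

At fixed energy, classical light thus gains only a bounded factor over the vacuum. The same holds for EPR transmitters at large $M$, since they have $\langle t^{\hat N}\rangle\to e^{(t-1)N}$. If $t\le1$, it holds for every transmitter. If $t>1$, Eq. (5) leaves room for states with a rare, very bright component. Our central result is that such states do give an exponential gain.

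**Theorem 2 (threshold).** *Let $n_0>n_1$.*

*(i) If $\nu\le\Lambda_1$, then for each $N$ there is a $c_N>0$ such that $P_{opt}(M,N)\ge c_NP_{vac}(M)$ for all $M$.*

*(ii) If $\nu>\Lambda_1$, then for every $\theta>0$ there is a $\gamma>0$ with the following property. For all large $M$, some transmitter with at most $\theta M$ signal photons has*

$$\langle\hat N\rangle\le e^{-\gamma M},\qquad P_{err}\le e^{-\gamma M}P_{vac}(M). \tag{6}$$

By Eq. (4), the transmitter in (ii) is exponentially better than every classical transmitter of the same bandwidth and any fixed energy. For example, the cell with $\bar n=1$, $\varepsilon=0$, $r_0=0.5$ and $r_1=0.99$ is above threshold, since $\nu\simeq0.112$ and $\Lambda_1\simeq0.030$. The choice $\bar n=\varepsilon$ used for the plots in Ref. [1] is below threshold, because it gives $n_0<2n_1<\Lambda_1$.

The mechanism is interference. Our transmitter is a superposition of the vacuum and a small amplitude of maximally entangled states with of order $M$ photons. The cell acts as a loss followed by an amplifier. When no photon is lost, the environment records only the added photons, so the dark and bright components stay coherent. Stimulated emission makes an unusually high count more likely for the bright component. In the quiet cell $u=1$, each of its photons multiplies the probability of an ambiguous record by about $t$. For $t>1$ this outweighs the small amplitude, and a tiny rotation of the measurement basis cancels the error of the dark component.

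Photons that are lost and then replaced by the amplifier spoil this cancellation. We remove their effect, up to an order proportional to $M$, by polynomial extrapolation in the photon number.

To quantify the gain, fix $N>0$. Let $E^-$ and $E^+$ be the lower and upper limits of $-M^{-1}\ln P_{opt}(M,N)$ as $M\to\infty$. Let $J_A(y):=y\ln(y/A)-y+A$, and write $y\vee z:=\max\{y,z\}$.

**Theorem 3 (optimal exponent).** *Let $n_0>n_1$ and $N>0$. Then*

$$E^+\le\bar E:=\min_{n_1\le y\le n_0}\max\big\{I_1(y),\ I_0(y)+I_{\Lambda_1}(y\vee\Lambda_1)\big\}<\ln\omega. \tag{7}$$

*This bound is tight to leading order in the following weak-noise limit. Fix $r_0<1$, $A_0>A_1>0$ and $B\ge0$, and put $A_*:=2A_1+B$. For cells with $n_u=A_u\delta+o(\delta)$ and $1-r_1=B\delta+o(\delta)$,*

$$\lim_{\delta\to0}\frac{E^\pm}{\delta}=E_0:=\min_{A_1\le y\le A_0}\max\big\{J_{A_1}(y),\ J_{A_0}(y)+J_{A_*}(y\vee A_*)\big\}. \tag{8}$$

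At fixed $N$, the classical bound of Ref. [1] and the universal bound of Ref. [4] both have exponent $\ln\omega$. By Eq. (7), no transmitter approaches either of them at large bandwidth.

For an ideal memory ($r_1=1$) in weak noise, the threshold is $n_0/n_1\simeq3.51$. At $n_0=50n_1$, the leading-order exponents per mode are as follows.

| Transmitter or bound | Exponent |
|---|---|
| Vacuum, or best classical transmitter | $20.1\,n_1$ |
| Best quantum transmitter, any fixed $N>0$ | $32\,n_1$ |
| Fidelity bound [4] | $36.9\,n_1$ |

At finite noise, the gain sets in quadratically. For $\nu>\Lambda_1$, our proofs give

$$c'(\nu-\Lambda_1)^2\le E^--\xi\le E^+-\xi\le\frac{(\nu-\Lambda_1)^2}{2\Lambda_1(1+\Lambda_1)}, \tag{9}$$

where $c'>0$ is uniform on compact sets of cells with $n_0>n_1>0$ and $r_u>0$.

*Equal noise.* The remaining case is $n_0=n_1$, which in Eq. (1) occurs for $\varepsilon=2\bar n$. It is also the usual assumption in quantum illumination [6]. The vacuum now reads nothing, and we can find the limit of the error probability itself.

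**Theorem 4 (noise as loss).** *Let $n_0=n_1=n$. For every $N$, the limit of $P_{opt}(M,N)$ as $M\to\infty$ exists. It equals the optimal error at energy $N$ for the pure-loss cell with reflectivities $r_u/(1+n)$.*

In particular, for $r_0\ne r_1$ and every $N>0$, some quantum transmitter beats the classical transmitters of all bandwidths. Indeed, Ref. [1] bounds their error below by $(1-\sqrt{1-e^{-\lambda N}})/2$. A coherent state on the pure-loss cell attains the same expression with $1+2n$ replaced by $1+n$ in $\lambda$.

The lower bound in Theorem 4 is essentially the data-processing argument of Nair and Gu [6]. Special cases of the converse direction appear in work on target detection, for weak two-mode squeezing [7,8] and for high-dimensional Bell states [9]. What is new is that the performance of every pure-loss transmitter can be reproduced.

*Noisy idlers.* In Ref. [1], each idler mode also receives additive noise of $\varepsilon$ photons. This cannot invalidate a lower bound on the error. For $\varepsilon<1/e$ it does not affect our upper bounds either, because the additive-noise channel then has positive quantum capacity [10,11]. Our idlers are finite-dimensional, and the model does not limit the number or energy of idler modes. A quantum code therefore protects them to any desired accuracy.

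*Conclusion.* At fixed energy and large bandwidth, a noisy memory read without feedback is in one of three regimes. With no passive signature, thermal noise acts as additional loss. With a passive signature and $\nu\le\Lambda_1$, light changes the optimal error by a bounded factor. For $\nu>\Lambda_1$, the optimal exponent is discontinuous at zero energy, and only non-classical light produces the jump.

A reader with feedback could save energy by firing a bright pulse only after an ambiguous count. Above threshold, a superposition prepared in advance captures part of that benefit. We have not found the exact exponent above threshold at finite noise, and we do not claim that our transmitters or receivers are practical.

---

# Appendix

Sec. I collects facts about thermal counts and Kraus operators. Sec. II proves the lower bounds on the error, including Theorem 1. Sec. III describes the quantum transmitter, and Sec. IV its receiver. Sec. V completes the proofs of Theorems 2–4.

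We write $(x)_j=x(x+1)\cdots(x+j-1)$. The space of $j$ photons in $M$ modes has dimension $\mu_j:=(M)_j/j!$.

## I. Thermal counts and Kraus operators

The total count in $M$ thermal modes of mean $n$ has distribution

$$T_n^M(m)=\mu_m\,\frac{n^m}{(1+n)^{M+m}},$$

and we set $T_u:=T^M_{n_u}$. With $y=m/M$, we have $T_n^M(m)=T_y^M(m)e^{-MI_n(y)}$. Hence, by Stirling's formula,

$$e^{-MI_n(y)-O(\ln M)}\le T_n^M(m)\le e^{-MI_n(y)}, \tag{10}$$

uniformly for bounded $y$. By the Chernoff bound, the right-hand side also bounds the whole tail beyond $yM$, on the side away from the mean. The function $I_n$ is convex, with

$$I_n'(y)=\ln\frac{y}{1+y}-\ln\frac{n}{1+n},\qquad I_n''(y)=\frac1{y(1+y)}.$$

Define

$$G_u=1+n_u,\quad x_u=\frac{n_u}{G_u},\quad \eta_u=\frac{r_u}{G_u},\quad l_u=1-\eta_u,\quad \alpha_u^2=\frac{\eta_u}{G_u}=\frac1{1+\Lambda_u}.$$

Suppose $n_0>n_1$, and let $m_*=\lfloor\nu M\rfloor$. Then $T_0(m)\le T_1(m)$ exactly when $m\le m_*$, and $P_{vac}=\frac12\sum_m\min\{T_0(m),T_1(m)\}$. For $1\le m\le m_*$,

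$$\frac{T_0(m-1)}{T_0(m)}=\frac{m}{(M+m-1)x_0}\le\frac{\nu}{(1+\nu)x_0}+o(1),$$

which stays below $1$ for large $M$ because $\nu<n_0$. For $m>m_*$, we have $T_1(m+1)/T_1(m)\le x_1(1+1/\nu)<1$. Finally, $T_1(m_*+1)\le T_0(m_*+1)\le(1+1/\nu)T_0(m_*)$. Summing the two geometric series gives

$$\tfrac12T_0(m_*)\le P_{vac}(M)\le C\,T_0(m_*), \tag{11}$$

where $C$ depends only on $n_0$ and $n_1$. The finitely many small values of $M$ are absorbed into $C$.

The channel of cell $u$ is a pure loss of transmissivity $\eta_u$ followed by a quantum-limited amplifier of gain $G_u$ [12]. Its Kraus operators are [13]

$$V^u_{km}=\sqrt{\frac{x_u^m\,l_u^k}{G_u\,m!\,k!}}\;a^{\dagger m}\,\alpha_u^{a^\dagger a}\,a^k, \tag{12}$$

where $k$ photons are lost and $m$ are added. On number states,

$$V^u_{km}|j\rangle=\sqrt{\tbinom jk\tbinom{j-k+m}{m}\,G_u^{-1}x_u^m\,l_u^k}\;\alpha_u^{j-k}\,|j-k+m\rangle.$$

For $M$ modes we use the tensor products $V^u_{\mathbf{km}}$. Applying Vandermonde's identity first to the sum over $\mathbf m$ and then to the sum over $\mathbf k$, we obtain

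$$\sum_{|\mathbf k|=k,\,|\mathbf m|=m}V^{u\dagger}_{\mathbf{km}}V^{u'}_{\mathbf{km}}=\sqrt{W_u(\hat N,k,m)\,W_{u'}(\hat N,k,m)}. \tag{13}$$

Here $W_u(j,k,m)=\binom jk\,l_u^k\,w_u(j-k,m)\,T_u(m)$, which is zero for $k>j$, and

$$w_u(j,m):=\alpha_u^{2j}\frac{(M+m)_j}{(M)_j}=\prod_{i=0}^{j-1}\frac{1+m/(M+i)}{1+\Lambda_u}=\frac{T^{M+j}_{\Lambda_u}(m)}{T^M_{\Lambda_u}(m)}. \tag{14}$$

## II. Discrimination bounds

### A. Arbitrary transmitters

The following lemma reveals to the receiver how many photons were lost and added. It extends Nair's pure-loss formula [5]. Define

$$H(S,F):=\frac{S-\sqrt{S^2-4F^2}}4\ \ge\ \frac{F^2}{2S}.$$

**Lemma 1.** *Let $p_j$ be the distribution of $\hat N$ in a transmitter. For a set $\mathcal A$ of pairs $(k,m)$, put*

$$S_{\mathcal A}=\sum_jp_j\sum_{(k,m)\in\mathcal A}(W_0+W_1),\qquad F_{\mathcal A}=\sum_jp_j\sum_{(k,m)\in\mathcal A}\sqrt{W_0W_1}.$$

*Then $P_{err}\ge\sum_{\mathcal A}H(S_{\mathcal A},F_{\mathcal A})$ for every family of disjoint sets $\mathcal A$.*

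**Proof.** Giving the receiver a purification cannot increase the error, so let the transmitter be a pure state $\Psi$. Put

$$\Psi_u^{\mathcal A}=\sum_{(|\mathbf k|,|\mathbf m|)\in\mathcal A}V^u_{\mathbf{km}}\Psi\otimes|\mathbf k,\mathbf m\rangle.$$

By Eq. (13), the squared norms of these two vectors add up to $S_{\mathcal A}$, and their inner product is $F_{\mathcal A}$. The error of any test is at least the sum of its errors on these unnormalized pairs. The difference of the two rank-one operators has trace norm $\sqrt{S_{\mathcal A}^2-4F_{\mathcal A}^2}$. By Helstrom's formula [14], the pair therefore contributes at least $H(S_{\mathcal A},F_{\mathcal A})$. ∎

**Proof of Eqs. (5) and (7).** Take the single set $\mathcal A=\{(0,m)\}$, with $m\le n_0M$. Since $w_u(j,m)\ge\alpha_u^{2j}$, Jensen's inequality gives

$$F_{\mathcal A}\ge(\alpha_0\alpha_1)^N\sqrt{T_0(m)T_1(m)}.$$

Since $n_0<\Lambda_0$, Eq. (14) gives $w_0(j,m)\le1$. Therefore

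$$P_{err}\ge\frac{(\alpha_0\alpha_1)^{2N}}{2}\left[\frac1{T_1(m)}+\frac{\langle w_1(\hat N,m)\rangle}{T_0(m)}\right]^{-1}. \tag{15}$$

For $m=m_*$, we have $T_1\ge T_0$ and $w_1(j,m_*)\le t^j$. Together with Eq. (11), this proves Eq. (5).

Next take $m=\lfloor yM\rfloor$, with $y\in[n_1,n_0]$. If $y\le\Lambda_1$, then $w_1\le1$. Otherwise, the last expression in Eq. (14) gives, for every $j$,

$$w_1(j,m)\le1/T^M_{\Lambda_1}(m)=e^{MI_{\Lambda_1}(y)+O(\ln M)}.$$

Inserting this in Eq. (15) and minimizing over $y$ yields $E^+\le\bar E$.

The sum $I_0+I_1$ has its minimum where $y/(1+y)=\sqrt{x_0x_1}$, and its value there is $\ln\omega$. At that point $I_0(y)>0$. Also $I_{\Lambda_1}(y\vee\Lambda_1)<I_1(y)$, because $\Lambda_1>n_1$ and $y>n_1$. Hence $\bar E<\ln\omega$. ∎

### B. Classical transmitters

**Proof of Eq. (4).** Tell the receiver which coherent state of the mixture was sent. The idlers then carry no further information. The $M$-mode channel commutes with passive interferometers, so we may assume that one signal mode has amplitude $z$ and the other $M-1$ are in the vacuum.

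The two outputs of the first mode have squared fidelity $\mathcal F=\omega^{-1}e^{-\lambda|z|^2}$ [1]. For any test on that mode, the two conditional errors add up to at least $1-\sqrt{1-\mathcal F}\ge\mathcal F/2$ [15].

The other modes are diagonal in the number basis, with distributions $q_u(\mathbf m)$, so they may be measured first. It follows that

$$P_{err}\ge\frac12\sum_{\mathbf m}\min\{q_0(\mathbf m),q_1(\mathbf m)\}\,\frac{\mathcal F}2=\frac{\mathcal F}{2}P_{vac}(M-1)\ge\frac{\mathcal F}{2}P_{vac}(M).$$

Averaging over the mixture and using Jensen's inequality gives Eq. (4). ∎

## III. Quantum transmitter

Take $M$ idler modes $b_i$. Let $\hat N_a$ and $\hat N_b$ count the signal and idler photons, and set

$$K_+=\sum_ia_i^\dagger b_i^\dagger,\qquad K_-=K_+^\dagger,\qquad [K_-,K_+]=\hat N_a+\hat N_b+M.$$

This $SU(1,1)$ structure is standard; see, for example, Ref. [16]. The maximally entangled state with $j$ photons on each side is $\Phi_j=K_+^j|0\rangle/\sqrt{j!(M)_j}$. For a finitely supported distribution $p$, we use

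$$\Psi=\sum_j\sqrt{p_j}\,\Phi_j=De^{K_+}|0\rangle,\qquad D:=\sqrt{p_{\hat N_b}/\mu_{\hat N_b}}. \tag{16}$$

Superpositions of the vacuum with a rare bright component have been used before in phase estimation [17].

We have $a_ie^{K_+}|0\rangle=b_i^\dagger e^{K_+}|0\rangle$. With $m=|\mathbf m|$ and $k=|\mathbf k|$, Eq. (12) then gives

$$V^u_{\mathbf{km}}\Psi=\sqrt{G_u^{-M}x_u^m\,l_u^k}\;De^{\alpha_uK_+}|\mathbf m\rangle_a|\mathbf k\rangle_b.$$

The output states are therefore

$$\sigma_u=G_u^{-M}\,De^{\alpha_uK_+}\,x_u^{\hat N_a}\,l_u^{\hat N_b}\,e^{\alpha_uK_-}D. \tag{17}$$

Let $v$ be a unit vector with $m$ signal photons, $k$ idler photons and $K_-v=0$. By the commutation relation, the vectors

$$v_j=\frac{K_+^jv}{\sqrt{j!\,(h)_j}},\qquad h=M+m+k,$$

are orthonormal, and $K_-v_j=\sqrt{j(h+j-1)}\,v_{j-1}$. We call their span the *ladder* over $v$. Ladders over orthogonal vectors are orthogonal. Each ladder is invariant under $K_\pm$, $\hat N_a$ and $\hat N_b$, so its projector commutes with $\sigma_0$, $\sigma_1$ and $\hat N_b$.

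For each $m$ there are $\mu_m$ ladders over the vectors $|\mathbf m\rangle_a|\mathbf 0\rangle_b$ with $|\mathbf m|=m$. We call them the *$m$-ladders*. They have $h=M+m$. To a vector $\varphi=\sum_j\varphi_jv_j$ in one of them, associate the polynomial

$$f(z):=\langle v|e^{zK_-}D|\varphi\rangle=\sum_j\varphi_j\sqrt{p_j\frac{(h)_j}{(M)_j}}\;z^j.$$

Insert the basis $v_i$ in the middle of Eq. (17), and use $\mu_mG_u^{-M}x_u^m=T_u(m)$. This gives

$$\mu_m\langle\varphi|\sigma_u|\varphi\rangle=T_u(m)\sum_{i\ge0}\frac{(x_ul_u)^i}{i!\,(h)_i}\,\big|f^{(i)}(\alpha_u)\big|^2. \tag{18}$$

Thus $\varphi$ is rarely observed for $u=1$ if $f$ has a zero of high order at $\alpha_1$.

## IV. Receiver

In this section $n_0>n_1$. We take $p_j=p$ for the integers $j$ in an interval $[j_-,j_+]$, where $j_->0$ and $n_0j_+\le M/2$. The remaining weight $p_0$ is on the vacuum. Set

$$\kappa:=x_1l_1/\alpha_1^2,\qquad \varrho:=(1+\eta_0)/2<1.$$

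**Lemma 2 (cancellation).** *Let $m\le n_0M$. Let $Q,g,d$ be positive integers such that the nodes $j_q=g(Qd+q)$, $0\le q\le d$, lie in $[j_-,j_+]$. Suppose that*

$$X:=\frac{4e^3(Q+1)^2\kappa\,j_d^2}{Md}\le1.$$

*Then there is a test on the $m$-ladders whose contributions to the two conditional errors satisfy*

$$e_1(m)\le T_1(m)\,X^d,\qquad e_0(m)\le2T_0(m)\left[\frac{[2e(Q+1)]^{2d}}{p\,\min_qw_1(j_q,m)}+\varrho^{\,j_-}\right]. \tag{19}$$

**Proof.** Let $L_q=\prod_{q'\ne q}j_{q'}/(j_{q'}-j_q)$ be the Lagrange weights for extrapolation to zero. Every polynomial $\pi$ of degree at most $d$ satisfies $\pi(0)=\sum_qL_q\pi(j_q)$. Moreover,

$$\sum_q|L_q|\le\sum_q\frac{(j_d/g)^d}{q!\,(d-q)!}=\frac{[2(Q+1)d]^d}{d!}\le Z:=[2e(Q+1)]^d.$$

In each $m$-ladder, define

$$\varphi=v_0-\sum_qL_q\sqrt{\frac{p_0}{p\,w_1(j_q,m)}}\;v_{j_q}.$$

The test decides $u=0$ on the span of $\varphi$, and $u=1$ on its orthogonal complement in the ladder. The associated polynomial is

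$$f(z)=\sqrt{p_0}\,\Big[1-\sum_qL_q(z/\alpha_1)^{j_q}\Big].$$

*Error for $u=1$.* Let $\pi_i(j)=j(j-1)\cdots(j-i+1)$. Then

$$\alpha_1^if^{(i)}(\alpha_1)=\sqrt{p_0}\,\Big[\pi_i(0)-\sum_qL_q\pi_i(j_q)\Big].$$

This vanishes for $i\le d$, and has modulus at most $Zj_d^{\,i}$ for $i>d$. Put $z=\kappa j_d^2/M$, so that $z\le d$ by the hypothesis on $X$. Using Eq. (18), $\|\varphi\|\ge1$ and $(h)_i\ge M^i$, we get

$$\frac{e_1(m)}{T_1(m)}\le Z^2\sum_{i>d}\frac{z^i}{i!}\le Z^2\Big(\frac zd\Big)^d\sum_{i\ge0}\frac{d^i}{i!}=X^d.$$

*Error for $u=0$.* Within a ladder, let $\Pi=|v_0\rangle\langle v_0|$ and $R=1-|\varphi\rangle\langle\varphi|/\|\varphi\|^2$. Positivity gives $\sigma_0\le2\Pi\sigma_0\Pi+2(1-\Pi)\sigma_0(1-\Pi)$. Hence

$$\mathrm{Tr}\,\sigma_0R\le2\langle v_0|\sigma_0|v_0\rangle\langle v_0|R|v_0\rangle+2\sum_{j>0}\langle v_j|\sigma_0|v_j\rangle.$$

For the first term, $\mu_m\langle v_0|\sigma_0|v_0\rangle=p_0T_0(m)$, and

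$$\langle v_0|R|v_0\rangle\le\|\varphi\|^2-1\le\frac{Z^2}{p\,\min_qw_1(j_q,m)}.$$

For the second term, Eq. (18) gives

$$\frac{\mu_m\langle v_j|\sigma_0|v_j\rangle}{T_0(m)}=p_j\frac{(h)_j}{(M)_j}\sum_{i=0}^j\binom ji\alpha_0^{2(j-i)}(x_0l_0)^i\frac{\pi_i(j)}{(h)_i}.$$

Now $(h)_j/(M)_j\le G_0^j$ and $\pi_i(j)/(h)_i\le(j/M)^i$. The right-hand side is thus at most $p_j(\eta_0+l_0n_0j/M)^j\le p_j\varrho^{\,j}$. Summing over $j$ completes the proof. ∎

The bright components must also be read correctly outside these ladders.

**Lemma 3 (bright components).** *The transmitter $\Phi_j$ satisfies $P_{err}(\Phi_j)\le P_{vac}(M-1)$. If $n_0\le1$ and $\eta_1-\eta_0-n_0\ge\Delta>0$, then also $P_{err}(\Phi_j)\le C_\Delta e^{-c_\Delta j}$, with positive constants depending only on $\Delta$.*

**Proof.** Consider the states with all $j$ photons in one Haar-random mode. By Schur's lemma, their average is proportional to the projector on the $j$-photon space, so they define a measurement on the idlers. Its outcome leaves the signal with $j$ photons in one known mode and the vacuum in the other $M-1$. This measurement commutes with the action of the cell, so the receiver can perform it. Using only the $M-1$ dark modes gives the first claim.

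The count in the bright mode is a binomial variable with parameters $(j,\eta_u)$, plus a number of added photons that is stochastically dominated by $T^{j+1}_{n_u}$. Decide $u=1$ when the count is at least $(\eta_1-\Delta/2)j$. An error requires the binomial variable to deviate from its mean by at least $\Delta j/4$, or, for $u=0$, at least $(n_0+\Delta/4)j$ added photons. Chernoff bounds give the second claim. ∎

We now assemble the receiver. Choose $n_1\le y_-<y_+\le n_0$, and call the integers $m\in[y_-M,y_+M]$ the *window*.

1. Check whether the output lies in an $m$-ladder with $m$ in the window. If so, apply Lemma 2, with nodes that may depend on $m$.
2. Otherwise measure $\hat N_b$. If the result is $0$, count the signal photons. Decide $u=1$ below the window and $u=0$ above it.
3. If the result is $j>0$, apply the optimal test for $\Phi_j$.

The block of $\sigma_u$ with $\hat N_b=j$ is $p_j$ times the output for $\Phi_j$. It commutes with the ladder projectors, so step 1 can only decrease it as a positive operator. Consequently,

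$$2P_{err}\le e^{-MI_0(y_-)}+e^{-MI_1(y_+)}+\sum_{m\in\text{window}}[e_0(m)+e_1(m)]+2\sum_{j>0}p_jP_{err}(\Phi_j). \tag{20}$$

## V. Results in the broadband limit

### A. "Threshold" theorem

**Proof of Theorem 2.** Part (i) is Eq. (5) with $t\le1$.

For part (ii), put $\tau=\nu-\Lambda_1>0$, and choose in order

$$\theta'=\min\Big\{\theta,\frac1{2n_0},\frac{\tau}{4\nu}\Big\},\qquad \zeta=\ln\Big(1+\frac{\tau}{2(1+\Lambda_1)}\Big),$$

$$g=\Big\lceil\max\Big\{\frac7\zeta,\frac1{\ln(1/\varrho)}\Big\}\Big\rceil,\qquad s=\min\Big\{\frac{\theta'}{2g},\frac1{64e^4\kappa g^2}\Big\},$$

$$\rho=\min\Big\{\frac\tau4,\ n_0-\nu,\ \frac{s}{2\ln(x_0/x_1)}\Big\}.$$

None of these depends on $M$. For large $M$, use

$$Q=1,\quad d=\lfloor sM\rfloor,\quad j_-=gd,\quad j_+=2gd,\quad p=e^{-d},\quad y_\pm=\nu\pm\rho.$$

The transmitter has at most $j_+\le\theta'M$ signal photons, and its mean energy is $O(M^2)e^{-sM}$.

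For $m$ in the window and $i<j_+$,

$$\frac m{M+i}\ge\frac{\Lambda_1+3\tau/4}{1+\theta'}\ge\Lambda_1+\frac\tau2.$$

By Eq. (14), it follows that $w_1(j_q,m)\ge e^{\zeta gd}\ge e^{7d}$. We also have

$$(4e)^{2d}\le e^{5d},\qquad \varrho^{\,gd}\le e^{-d},\qquad X=64e^3\kappa g^2d/M\le e^{-1}.$$

Lemma 2 therefore gives $e_1(m)\le T_1(m)e^{-d}$ and $e_0(m)\le4T_0(m)e^{-d}$.

On $[n_1,n_0]$, both $|I_0'|$ and $|I_1'|$ are at most $\ln(x_0/x_1)$. Hence $T_u(m)\le e^{-M(\xi-s/2)}$ throughout the window, and the window contributes $O(M)e^{-M(\xi+s/2)}$ to Eq. (20). By the first part of Lemma 3, the last sum in Eq. (20) is $O(M)e^{-M(\xi+s)}$. For the two tails, convexity gives

$$I_0(y_-)\ge\xi+\rho|I_0'(\nu)|,\qquad I_1(y_+)\ge\xi+\rho I_1'(\nu).$$

Since $P_{vac}(M)=e^{-M\xi+O(\ln M)}$, Eq. (6) holds for large $M$ with

$$\gamma=\tfrac12\min\{s/2,\ \rho|I_0'(\nu)|,\ \rho I_1'(\nu)\}>0.\qquad∎$$

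**Proof of Eq. (9).** Take $\theta=1$, and let the cell vary over a compact set as stated. Up to uniform positive factors, $\theta'$ and $\zeta$ are of order $\tau$, the spacing $g$ is of order $1/\tau$, and $s$, $\rho$ and $\gamma$ are of order $\tau^2$. This gives the lower bound. For the upper bound, put $y=\nu$ in Eq. (7) and use $I_{\Lambda_1}''\le1/[\Lambda_1(1+\Lambda_1)]$ on $[\Lambda_1,\nu]$. ∎

### B. "Optimal exponent" theorem

**Proof of Theorem 3.** Eq. (7) was proved in Sec. II. In the weak-noise limit,

$$\Lambda_1=A_*\delta+o(\delta),\qquad \kappa=O(\delta^2),\qquad \delta^{-1}I_{A\delta+o(\delta)}(\delta y)\to J_A(y),$$

and the last convergence is uniform on compact sets of $y>0$. Thus $\bar E/\delta\to E_0$. It remains to show that $\liminf_{\delta\to0}E^-/\delta\ge E_0$.

Evaluating Eq. (8) at $y=A_0$ shows that $0<E_0\le J_{A_1}(A_0)$. Hence there is a $\hat y\in(A_1,A_0]$ with $J_{A_1}(\hat y)=E_0$. Since $J_{A_1}<E_0$ on $[A_1,\hat y)$, the definition of $E_0$ and continuity imply

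$$J_{A_0}(y)+J_{A_*}(y\vee A_*)\ge E_0\qquad(A_1\le y\le\hat y). \tag{21}$$

If $\hat y\le A_*$, then $J_{A_0}(\hat y)\ge E_0$. Passive counting with threshold $\hat y\delta M$ then already attains $E_0$.

Suppose now that $\hat y>A_*$. Fix $\chi\in(0,1)$ with $A_*+\chi<\hat y-\chi$. We take the limits in the order $M\to\infty$, $\delta\to0$, $\chi\to0$. Below, $C$ denotes constants that depend only on $A_0$, $A_1$ and $B$. Choose

$$y_-=(A_*+\chi)\delta,\quad y_+=(\hat y-\chi)\delta,\quad Q=\lceil1/\chi\rceil,\quad d=\lfloor\chi^2\delta M\rfloor.$$

For each $m$ in the window, put $j^*=m/\Lambda_1-M$ and $g=\lceil j^*/(Qd)\rceil$. For small $\delta$,

$$\frac{\chi M}{2A_*}\le j^*\le CM,\qquad j^*\le j_q\le j^*+C\chi M.$$

A single interval $[j_-,j_+]=[\chi M/(2A_*),\,CM]$ thus contains the nodes for every $m$. It satisfies $n_0j_+\le M/2$ for small $\delta$. We take $p=M^{-3}$, so that the mean energy is $O(1/M)$ and eventually below $N$.

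We estimate the terms in Eqs. (19) and (20). Since $m/(M+j^*)=\Lambda_1$, we have

$$\frac{\Lambda_1}{1+C\chi}\le\frac m{M+j_q}\le\Lambda_1.$$

Eqs. (10) and (14) then give

$$\begin{aligned}\ln w_1(j_q,m)&=MI_{\Lambda_1}\Big(\frac mM\Big)-(M+j_q)\,I_{\Lambda_1}\Big(\frac m{M+j_q}\Big)+O(\ln M)\\&\ge MI_{\Lambda_1}\Big(\frac mM\Big)-C\chi^2\delta M-O(\ln M).\end{aligned}$$

Also, $2d\ln[2e(Q+1)]\le C\chi\delta M$. The first term in the bound on $e_0(m)$ therefore has exponent per mode at least

$$I_0(m/M)+I_{\Lambda_1}(m/M)-C\chi\delta.$$

The other terms coming from Lemmas 2 and 3 are negligible on the scale $\delta$:

- For fixed $\chi$, we have $X=O(\kappa/\delta)=O(\delta)$. So $X^d$ has exponent at least $\chi^2\delta\,[\ln(1/\delta)-O(1)]$.
- Since $\varrho\le(1+r_0)/2$, the exponent of $\varrho^{\,j_-}$ has a positive lower bound independent of $\delta$.
- The same holds for $P_{err}(\Phi_j)$ with $j\ge j_-$, by Lemma 3 with $\Delta=(1-r_0)/2$.

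Eq. (20) now yields

$$\liminf_{\delta\to0}\frac{E^-}\delta\ge\min\Big\{J_{A_0}(A_*+\chi),\ J_{A_1}(\hat y-\chi),\ \min_{A_*\le y\le\hat y}\big[J_{A_0}(y)+J_{A_*}(y)\big]-C\chi\Big\}.$$

By Eq. (21) and the choice of $\hat y$, each of the three entries has a limit of at least $E_0$ as $\chi\to0$. ∎

For the table, take $A_1=1$, $A_0=50$ and $A_*=2$. The second entry in Eq. (8) has its minimum $(\sqrt{50}-\sqrt2)^2=32$ at $y=10$, where $J_1(10)\simeq14.0$. Hence $E_0=32$. The other two values are $J_1(49/\ln50)\simeq20.1$ and $(\sqrt{50}-1)^2\simeq36.9$.

### C. "Noise as loss" theorem

**Proof of Theorem 4.** Write $G=1+n$ and $T=T_n^M$. Apply Lemma 1 to the sets $\mathcal A_k=\{(k,m):m\ge0\}$. Since $w_u(j,m)T(m)=\eta_u^j\,T_n^{M+j}(m)$, the sums over $m$ can be done exactly. We obtain $P_{err}\ge\mathcal R(p):=\sum_kH(S_k,F_k)$, where

$$S_k=\sum_{u}\sum_{j\ge k}p_j\binom jk l_u^k\eta_u^{j-k},\qquad F_k=\sum_{j\ge k}p_j\binom jk(l_0l_1)^{k/2}(\eta_0\eta_1)^{(j-k)/2}.$$

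The same calculation without the amplifier shows that $\mathcal R(p)$ also bounds the error for the pure-loss cell with reflectivities $\eta_u$. On that cell, the state $\sum_j\sqrt{p_j}\,|j,j\rangle$ attains $\mathcal R(p)$, because the difference between the idler and signal counts reveals $k$ [5]. The pure-loss optimum is therefore the infimum of $\mathcal R(p)$ over distributions of mean at most $N$, and $P_{opt}(M,N)$ is never smaller.

For the reverse inequality, it suffices to treat finitely supported $p$. Indeed, moving a far tail of $p$ to $j=0$ lowers the energy and changes the state $\sum_j\sqrt{p_j}\,|j,j\rangle$ arbitrarily little. Use the transmitter (16), so that only boundedly many values of $k$ contribute to Eq. (17).

The space with $m$ signal and $k$ idler photons has dimension $\mu_m\mu_k$. The kernel of $K_-$ in this space has dimension at least

$$\mu_m\mu_k-\mu_{m-1}\mu_{k-1}\ge\mu_m\mu_k(1-k/M),$$

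where $\mu_{-1}=0$. In the middle factor of Eq. (17), keep only these kernels, and only the values of $m$ with $|m/M-n|\le M^{-1/3}$. This defines positive operators $\sigma_u'\le\sigma_u$.

Choose an orthonormal basis of each kernel. Then $\sigma'_u$ is a direct sum of rank-one operators, one on each ladder over a basis vector. The corresponding vector has nonnegative components. Its squared component along $v_i$, multiplied by $\mu_m\mu_k$, is

$$T(m)\,p_{k+i}\binom{k+i}k\,l_u^k\,\alpha_u^{2i}\,\frac{(M+m+k)_i}{(M+k)_i}.$$

The last ratio tends to $G^i$, uniformly in the retained $m$, and $\alpha_u^{2i}G^i=\eta_u^i$. By Chebyshev's inequality, the retained $m$ have total $T$-probability tending to $1$.

It follows that $\mathrm{Tr}\,\sigma_u'\to1$. Since $H$ is continuous and homogeneous, the Helstrom errors on these ladders add up to $\mathcal R(p)+o(1)$. The discarded parts $\sigma_u-\sigma_u'$ have trace $o(1)$, so they add only $o(1)$ to the error of the same test. Hence $\limsup_MP_{opt}(M,N)\le\mathcal R(p)$, and taking the infimum over $p$ completes the proof. ∎
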